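# SINCE: Sparse Causal Graphs Deconfound Rational Demonstrations in Offline Model-based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline model-based reinforcement learning (MBRL) learns a biased world model when the demonstrator acts on information missing from the log. Bilinear models with a sparse, invariant causal graph have been proposed as a remedy. We ask when this structure removes the bias, and answer for *rational* demonstrators, who maximize a privately known action value. The confounder may have any law and any dimension, and no auxiliary variable is recorded. An explicit matrix, the *twin information*, takes over the role of the feature covariance. For a given set of causal parents, the optimal policy is learnable exactly when the null space of this matrix contains only constants. This can happen even when the world model is not identified. Our algorithm, **S**ame-contrast **IN**struments for **C**ausal **E**stimation (SINCE), knows neither the graph nor the behavior policy. With $k$ causal parents and fixed horizon, action set and coverage, its suboptimality is $\widetilde O(\sqrt{k/n})$. We prove that confounding makes the factor $\sqrt k$ unavoidable, and that sparsity can decide whether learning is possible at all. If learning parity with noise is hard, no polynomial-time algorithm achieves the same guarantee.

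## 1 Introduction

Offline MBRL fits a world model to logged transitions and plans in it. If a hidden variable drives both the logged action and the next state, the fitted model can be wrong however much data is available [4]. Existing guarantees for consistent learning typically use additional recorded variables, such as instruments, proxies or mediators [3, 7, 8].

Lin et al. [1] suggest that structure can help instead. Their action-state confounded MDP (ASC-MDP) has transitions $\phi(s,a)^\top M(u)\mu(s')$, where $u$ is hidden and the core matrix $M(u)$ encodes a sparse causal graph shared by all environments. Rewards depend only on reaching a goal. Their reweighted core matrix [1, Eq. (7)] equals $\mathbb E[M(u)\mid s,a]$ by Bayes' rule, so it describes the logged transitions. An agent deployed without access to $u$ faces $\mathbb E[M(u)]$. This leaves a natural question:

> *If the demonstrator sees the confounder and uses it to pursue a goal, when does a sparse bilinear model let us recover the optimal policy from the log?*

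**An example.** Let the four states be the edges of the unit square, each equally likely. An action picks the lower or upper endpoint $x$ of the edge. Under two equally likely values of $u$, the probability of reaching the goal is $0.2(x_1+x_2)$ or $1-0.1(x_1+x_2)$. The average slope is $+0.05$, so an agent that cannot see $u$ should go up.

An informed expert goes up under the first value and down under the second. Least squares on the expert's log returns the slope $-0.3$ and recommends going down. Yet the log contains the right answer. The expert succeeds with probability $0.65$ on the top edge and $0.60$ on the bottom edge, and the difference is the true slope.

The reason is that a maximizer responds only to *differences* between actions. Two states whose feature menus are translates of each other, which we call *twins*, receive the same action under every $u$. Comparisons between twins are therefore unconfounded. In a large state space, however, the sample may contain no pair of twins, and the unknown graph determines which states are twins.

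We make three contributions.

- We define the twin information and show, for every feature map and state distribution, that it determines when the optimal policy and the world model can be learned (Theorem 2).
- We propose SINCE and prove a root-$n$ guarantee under single-policy coverage (Theorem 1). The bound does not depend on the number of states or the strength of confounding. To our knowledge it is the first such guarantee for an arbitrary memoryless confounder without auxiliary variables.
- We show that the dependence on the number of parents is optimal up to logarithms, that there is a computational barrier, and that neither sparsity nor rationality can be dropped (Theorems 3 and 4, Proposition 1).

## 2 Problem Formulation

### 2.1 Preliminary: Bilinear ASC-MDP

The state space $\mathcal S$ is finite but arbitrarily large. There are $A\ge2$ actions, the horizon is $H\ge2$, and the rewards $r_h(s,a)\in[0,1]$ are known. At each step a confounder $u$ is drawn from an unknown law, independently of the past. Following [1, 2],
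$$T_u(s'\mid s,a)=\phi(s,a)^\top M(u)\mu(s').$$
The map $\phi=(1,x_1,\dots,x_d)$ is known, and its coordinates are linearly independent functions. The constant function always lies in the span of such features because probabilities sum to one. The map $\mu$ need not be known.

A deployed policy does not see $u$, so its value $V_1^\pi$ is computed under $T=\mathbb E\,T_u$. The *risk* of a learner with output $\widehat\pi$ is $\mathbb E[V_1^*(\tilde s)-V_1^{\widehat\pi}(\tilde s)]$, where $\tilde s$ is the initial state.

For $K\subseteq[d]$, let $\mathbb R^K$ denote the vectors supported on $\{0\}\cup K$, and let $v_K$ be the projection of $v$ onto this space. The vector $e_0$ represents the constant feature.

**Assumption 1 (Invariant sparse graph).** There is an unknown $J^*\subseteq[d]$, of size at most a known $k$, such that the rows of every $M(u)$ outside $\{0\}\cup J^*$ vanish.

Thus $k$ counts causal parents, and it can be taken no larger than the number of edges in the graph.

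### 2.2 Rational Behavior Policies

**Definition 1 (Greedy rules).** $\Pi_K$ is the set of maps
$$s\mapsto\arg\max_a\{\phi(s,a)^\top w+\varepsilon_a\},\qquad w\in\mathbb R^K,\ \varepsilon\in\mathbb R^A,$$
with ties broken by some ranking of the actions.

**Assumption 2 (Rational behavior).** The logged action is $a=\pi_u(s)$, where $\pi_u\in\Pi_{J^*}$ for every $u$.

The joint law of $(\pi_u,M(u))$ is unrestricted. In the notation of [1], $u_\pi$ and $u_c$ may be arbitrarily dependent.

*Remark 1.* An expert who sees $u$ and has the goal reward of [1] maximizes
$$Q_h(s,a,u)=\mathbb 1\{s=g\}+\phi(s,a)^\top M(u)\textstyle\sum_{s'}\mu(s')V_{h+1}(s').$$
For this expert, Assumption 2 follows from Assumption 1. The same holds if the expert's $V_{h+1}$ is wrong. Including private randomness in $u$ also covers Boltzmann, $\epsilon$-greedy and uniform policies.

The data are $H-1$ independent batches $\mathcal D_1,\dots,\mathcal D_{H-1}$. Each contains $n$ i.i.d. triples $(s_i,a_i,s_i')$, with $s_i$ drawn from an unknown law $\rho$. For example, they may come from one fixed step of independent episodes.

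## 3 Proposed Method: SINCE

Section 3.1 measures the information that survives confounding. Section 3.2 extracts it from a sample, Section 3.3 uses it for planning, and Section 3.4 states the guarantee.

### 3.1 Twin Information for ASC-MDP

For a positive semidefinite $B$, write $\|v\|_{B^+}=\sup\{v^\top\theta:\theta^\top B\theta\le1\}$. This equals $\sqrt{v^\top B^+v}$ on the range of $B$ and is infinite elsewhere.

**Definition 2 (Twin information).** Fix $K\subseteq[d]$ and let $\bar\phi(s)=\frac1A\sum_a\phi_K(s,a)$. The *contrast* of $s$ is $c(s)=(c_a)_a$, where $c_a=\phi_K(s,a)-\bar\phi(s)$. States with equal contrasts are *twins*. Let $m_c$ and $\Sigma_c$ be the mean and covariance of $\bar\phi(s)$ under $\rho$, given $c(s)=c$. Define
$$\kappa_c=\frac1A\sum_a\|c_a\|_{\Sigma_c^+}^2,\qquad \mathcal I_c=\Sigma_c+\frac{m_cm_c^\top}{1+\kappa_c},\qquad \mathcal I_K=\mathbb E_\rho\,\mathcal I_{c(s)},$$
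with $1/\infty=0$. We regard $\mathcal I_K$ as a matrix on $\mathbb R^K$ and put $\|v\|_K=\|v_K\|_{\mathcal I_K^+}$.

Let $\Lambda_{c,a}=\mathbb E_\rho[\phi_K(s,a)\phi_K(s,a)^\top\mid c(s)=c]$.

**Lemma 1 (Weights valid for every greedy rule).** For each $\Delta\in\mathbb R^K$ there are $B_{c,a}\in\mathbb R^K$ with $\frac1A\sum_aB_{c,a}=\Delta$ and $\Lambda_{c,a}B_{c,a}=\mathcal I_c\Delta$. The function $\gamma(s,a)=\phi(s,a)^\top B_{c(s),a}$ satisfies, for every $\pi\in\Pi_K$,
$$\mathbb E_\rho\big[\gamma(s,\pi(s))\,\phi_K(s,\pi(s))\big]=\mathcal I_K\Delta,\qquad \mathbb E_\rho\sum_a\gamma(s,a)^2=A\,\Delta^\top\mathcal I_K\Delta. \tag{1}$$

The proof is in Appendix A. When the $\Lambda_{c,a}$ are invertible, the lemma gives $\mathcal I_c=(\frac1A\sum_a\Lambda_{c,a}^{-1})^{-1}$. Randomized actions would provide the arithmetic mean of these matrices, and confounding replaces it by their harmonic mean.

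### 3.2 Learning the Weights from Offline Data

The weights of Lemma 1 depend on conditional moments of $\rho$, which may be impossible to estimate. We instead search for weights that balance the sample against all greedy rules at once.

Let $L=(2k+A)\log(50ndA^2H/\delta)$, and let $\Theta_K=\{\theta\in\mathbb R^K:\max_{s,a}|\phi(s,a)^\top\theta|\le1\}$. For one batch, a set $K$ with $|K|\le2k$, a target $v\in\mathbb R^K$ and weights $\gamma\in\mathbb R^{n\times A}$, define
$$\mathrm{err}_K(\gamma,v)=\underbrace{\max_{\pi\in\Pi_K,\ \theta\in\Theta_K}\Big|\frac1n\sum_i\gamma_{i,\pi(s_i)}\phi(s_i,\pi(s_i))^\top\theta-v^\top\theta\Big|}_{\text{Imbalance}}+\underbrace{\frac1n\Big(2L\sum_i\max_a\gamma_{i,a}^2\Big)^{1/2}}_{\text{Sampling Error}}. \tag{2}$$
This is a norm on pairs $(\gamma,v)$, so $N_K(v)=\min_\gamma\mathrm{err}_K(\gamma,v)$ is a norm on $\mathbb R^K$. Let $\mathcal N_K$ be a smallest $\frac12$-net of its unit sphere, and let $\gamma^{K,v}$ be a minimizer for each $v\in\mathcal N_K$. All these objects depend only on the states in the batch.

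### 3.3 Uncertainty Quantification and Planning

For $V:\mathcal S\to[0,H]$, the confidence set $\mathcal C(V)$ contains $\theta$ if $0\le\phi^\top\theta\le\max V$ everywhere and there is a $J$ with $|J|\le k$ such that $\theta\in\mathbb R^J$ and
$$\Big|v^\top\theta-\frac1n\sum_i\gamma^{K,v}_{i,a_i}V(s_i')\Big|\le H\quad\text{for all }K\supseteq J\text{ with }|K|\le2k\text{ and all }v\in\mathcal N_K. \tag{3}$$
If no $\theta$ qualifies, set $\mathcal C(V)=\{0\}$.

> **Algorithm 1: SINCE**
>
> **Input:** the batches, $k$, $\delta$, and a reference vector $\phi_\circ$ (by default $e_0$).
>
> Set $\widehat V_{H+1}=0$ and $\mathcal C_H=\{0\}$. For $h=H,\dots,1$:
>
> 1. If $h<H$, build $\mathcal C_h=\mathcal C(\widehat V_{h+1})$ from $\mathcal D_h$.
> 2. Set $\widehat Q_h(s,a)=r_h(s,a)+\min_{\theta\in\mathcal C_h}(\phi(s,a)-\phi_\circ)^\top\theta$.
> 3. Set $\widehat\pi_h(s)=\arg\max_a\widehat Q_h(s,a)$.
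> 4. Set $\widehat V_h(s)=\max_a\widehat Q_h(s,a)-b_h$, with the constant $b_h$ chosen so that $\min_s\widehat V_h(s)=0$.

### 3.4 Theoretical Analysis of SINCE

**Theorem 1 (Performance guarantee).** Let Assumptions 1 and 2 hold, and let $0<\delta<1$. With probability at least $1-\delta$, for every deployed policy $\pi$ and initial state $\tilde s$,
$$V_1^\pi(\tilde s)-V_1^{\widehat\pi}(\tilde s)\le176\,H\sqrt{\frac{AL}{n}}\ \sum_{h=1}^{H-1}\mathbb E_\pi\Big[\max_{K\supseteq J^*,\,|K|\le2k}\|\phi(s_h,a_h)-\phi_\circ\|_K\ \Big|\ s_1=\tilde s\Big].$$

The proof is in Appendix B. No lower bound on the behavior policy's action probabilities is needed.

Say that $(\phi,\rho)$ has *twin coverage* $\lambda$ if $|x_j|\le1$ for all $j$ and, for each $|K|\le2k$, the block of $\mathbb E\,\Sigma_c$ indexed by $K$ is at least $\lambda I$. Then $\|\phi-e_0\|_K\le\sqrt{2k/\lambda}$, so SINCE is $\xi$-optimal once
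$$n\gtrsim\frac{H^4Ak(k+A)}{\lambda\xi^2}\log\frac{ndAH}{\delta}.$$

*Remark 2 (Imperfect rationality).* Suppose $\pi_u$ is arbitrary on a set of $u$ of probability at most $\eta$. Replace $\sqrt{2L}$ by $\sqrt{2L}+2\eta\sqrt n$ in (2). Theorem 1 then holds with $\sqrt{L/n}+\eta$ in place of $\sqrt{L/n}$ (Appendix B.5).

## 4 Optimality Results

### 4.1 Setting

**Arbitrary designs.** Fix any $(\phi,\rho)$ with $|\mathcal S|\ge3$ and any nonempty $J\subseteq[d]$, all known to the learner. Let $\mathcal M_J$ be the class of models satisfying Assumptions 1 and 2 with $J^*=J$.

**Hypercube designs.** For $k=m+2$ and $R\ge1$, the family $\mathcal F_{k,R}$ has $H=2$, $d=k$ and actions $a=\pm1$. Its states are $\tilde s$, $g$, $g'$ and the pairs $(z,b)\in\{\pm1\}^m\times\{\pm1\}$. The features are
$$x((z,b),a)=(az,\ a,\ b/R),\qquad x(\tilde s,a)=(0,0,a),\qquad x(g,a)=x(g',a)=0.$$
The reward is $\mathbb 1\{s=g\}$, and every transition leads to $g$ or $g'$. An instance consists of any such model satisfying Assumption 2 and any law $\rho$ on the pairs with $|\mathbb E[b\mid z]|\le\frac12$.

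### 4.2 Results and Analysis

We answer three questions, with proofs in Appendix C.

- **RQ1:** Is the twin information the right measure of coverage?
- **RQ2:** Is the factor $\sqrt k$ in Theorem 1 necessary?
- **RQ3:** Can the guarantee be achieved in polynomial time?

For **RQ1**, the answer is yes on every design.

**Theorem 2 (Exact condition).** Consider the class $\mathcal M_J$.

(a) Let $H=2$, $r_1=0$ and $r_2=\mathbb 1\{s=g\}$. Put $D=\max_{a,a'}\|\phi(\tilde s,a)-\phi(\tilde s,a')\|_J$. If $D<\infty$, the minimax risk is at least $D/(32\sqrt n)$ for all large $n$. If $D=\infty$, it is bounded away from zero.

(b) Let $H\ge3$, and suppose some state has a nonzero contrast. There is a learner whose risk tends to zero for every model, reward and initial state if and only if $\ker\mathcal I_J\subseteq\mathbb Re_0$.

(c) The law of the data determines $T$ throughout $\mathcal M_J$ if and only if $\ker\mathcal I_J=\{0\}$.

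In case (a), Theorem 1 with features $\phi_J$ and $\phi_\circ=\phi_J(\tilde s,1)$ gives the upper bound $352D\sqrt{AL/n}$.

Conditions (b) and (c) differ. In the square example, $\mathcal I_J=\mathrm{diag}(0,\frac18,\frac18)$, so optimal policies are learnable while the world model is not. The missing information shifts all values by the same amount and so does not affect control.

For **RQ2**, note that on $\mathcal F_{k,R}$ we have $\mathbb E\,\Sigma_c\succeq\frac{3}{4R^2}e_de_d^\top$. Hence $\|\phi(\tilde s,a)-e_0\|_{[d]}\le2R$, and SINCE has risk $O(R\sqrt{k\log n/n})$ for $n\ge k$.

**Theorem 3 (Statistical price of confounding).** There is a universal $c_0>0$ such that, if $k\ge500\log n+2$ and $n\ge R^2k$, the minimax risk over $\mathcal F_{k,R}$ is at least
$$\frac{c_0R}{\log^{3/2}n}\sqrt{\frac kn}.$$

If actions were uniform and independent of $u$, comparing the success rates at $b=\pm1$ would give risk $O(R/\sqrt n)$. Confounding therefore multiplies the required sample size by $k$, up to logarithms, even for a single binary decision.

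For **RQ3**, recall the problem of learning parity with noise (LPN) [25]. One observes pairs $(z,\ell)$ with $z$ uniform on $\{\pm1\}^m$. Either $\ell$ is an independent uniform sign, or it is a fixed unknown parity of $z$, flipped with probability $1/4$. It is conjectured that no polynomial-time algorithm identifies the case with probability $2/3$.

**Theorem 4 (Computational price of confounding).** SINCE has risk at most $1/(60k)$ on $\mathcal F_{k,1}$ with $n=O(k^3\log k)$. A learner achieving this risk in time polynomial in $k$ would refute the LPN conjecture.

### 4.3 Ablation of the Assumptions

Sparsity usually improves only the rate of learning. Here it also creates twins, since states need to have equal contrasts on only a few features.

**Proposition 1.** If $k\ge1$ and $d\ge4k\log_2(2d+1)+5$, there is a design with $A=2$ and the following properties.

1. It has twin coverage $1/32$, so SINCE learns the optimal policy at the root-$n$ rate.
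2. It has $\mathcal I_{[d]}=0$. Without sparsity, no learner is consistent, even under rational behavior.
3. Without Assumption 2, no learner is consistent, even with one known causal parent.

## 5 Related Works

**Confounded Offline RL.** Consistent methods use backdoor or frontdoor variables [3], proxies [7], or instruments and negative controls [8]. Without such variables, Kausik et al. [4] show that consistent evaluation is impossible under i.i.d. confounders, and the available results give bounds on values [4–6]. Theorem 2 agrees with this, since values may remain unidentified while the optimal policy is learned. Batra [23] characterizes the transition kernels that share optimal actions in discounted MDPs.

**Self-Selection.** Assumption 2 is a generalized Roy model [9] with random coefficients. Removing selection bias by comparing units with the same selection index is classical [10, 11], and Kim [12] conditions on utility differences in multinomial choice. Twins are an instance of that idea. In our setting the index coefficients and outcome coefficients are both random and arbitrarily dependent, a difficulty that [13, 14] address with instruments. Cherapanamjeri et al. [15] give polynomial-time estimators for self-selection with fixed coefficients and independent Gaussian errors. Theorem 4 shows that such efficiency does not extend to arbitrary private information, assuming LPN.

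**Balancing and Pessimism.** Objective (2) follows minimax linear estimation [16, 17]. Recent work studies optimal rates in partially linear models with generic learners [18, 19]. Our planner adapts pessimistic value iteration [20], with a reference vector as in [21]. Sparse offline RL without confounding is studied in [22]. Periodic neurons, used in Theorem 3, are familiar hard instances [24], and the two-replica identity in its proof is standard in Bayesian inference.

## 6 Conclusion

A sparse causal graph removes confounding from rational demonstrations when the data have enough twin information. That matrix gives an exact condition for learning, and SINCE attains the optimal worst-case dependence on $k$, $n$ and coverage, up to logarithms.

Several limitations remain. The features are known and the confounder has no memory. We do not match the dependence on $A$ or $H$. For an unknown graph, the upper bound uses sets of $2k$ features while the necessary condition uses sets of $k$. The lower bounds allow demonstrators whose action values are mistaken. Finally, SINCE enumerates supports and greedy rules, so its running time is exponential in $k+A$, and we have not evaluated it empirically.

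## References

[1] H. Lin, W. Ding, J. Chen, L. Shi, J. Zhu, B. Li, D. Zhao. BECAUSE: Bilinear causal representation for generalizable offline model-based reinforcement learning. NeurIPS, 2024.

[2] L. Yang, M. Wang. Reinforcement learning in feature space: Matrix bandit, kernels, and regret bound. ICML, 2020.

[3] L. Wang, Z. Yang, Z. Wang. Provably efficient causal reinforcement learning with confounded observational data. NeurIPS, 2021.

[4] C. Kausik, Y. Lu, K. Tan, M. Makar, Y. Wang, A. Tewari. Offline policy evaluation and optimization under confounding. arXiv:2211.16583.

[5] N. Kallus, A. Zhou. Confounding-robust policy evaluation in infinite-horizon reinforcement learning. NeurIPS, 2020.

[6] A. Alvarez, S. Ferrando. Sharp causal bounds for dynamic treatment regimes. arXiv:2609.06397.

[7] A. Bennett, N. Kallus. Proximal reinforcement learning. *Operations Research*, 2024.

[8] J. Liao, H. Ren, Z. Yang. Transportable offline reinforcement learning in presence of unmeasured confounding. arXiv:2610.38253.

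[9] A. D. Roy. Some thoughts on the distribution of earnings. *Oxford Economic Papers*, 1951.

[10] P. Robinson. Root-N-consistent semiparametric regression. *Econometrica*, 1988.

[11] H. Ahn, J. Powell. Semiparametric estimation of censored selection models with a nonparametric selection mechanism. *Journal of Econometrics*, 1993.

[12] D. Kim. Identification and estimation of semiparametric multilayered sample selection models. arXiv:2605.25519.

[13] M. Masten, A. Torgovitsky. Instrumental variables estimation of a generalized correlated random coefficients model. arXiv:1310.6643.

[14] E. Gautier, S. Hoderlein. A triangular treatment effect model with random coefficients in the selection equation. arXiv:1109.0362.

[15] Y. Cherapanamjeri, C. Daskalakis, A. Ilyas, M. Zampetakis. What makes a good fisherman? Linear regression under self-selection bias. arXiv:2205.03246.

[16] D. Donoho. Statistical estimation and optimal recovery. *Annals of Statistics*, 1994.

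[17] D. Hirshberg, S. Wager. Augmented minimax linear estimation. *Annals of Statistics*, 2021.

[18] Y. Gu. Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.

[19] H. Hu, D. Simchi-Levi. Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.

[20] Y. Jin, Z. Yang, Z. Wang. Is pessimism provably efficient for offline RL? ICML, 2021.

[21] B. Zhu, M. Jordan, J. Jiao. Principled reinforcement learning with human feedback from pairwise or K-wise comparisons. ICML, 2023.

[22] N. P. Tran, A. Nika, G. Radanovic, L. Tran-Thanh, D. Mandal. Sparse offline reinforcement learning with corruption robustness. arXiv:2512.24768.

[23] N. Batra. From optimal actions to world models: Identifiability of transition kernels in discounted MDPs. arXiv:2608.07301.

[24] M. J. Song, I. Zadik, J. Bruna. On the cryptographic hardness of learning single periodic neurons. NeurIPS, 2021.

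[25] A. Blum, M. Furst, M. Kearns, R. Lipton. Cryptographic primitives based on hard learning problems. CRYPTO, 1993.

## A Proof of Lemma 1

Fix a contrast $c$ of positive probability and omit it from the subscripts. We have
$$\Lambda_a=\Sigma+(m+c_a)(m+c_a)^\top,\qquad\Sigma e_0=0,\qquad(m+c_a)^\top e_0=1,\qquad\textstyle\sum_ac_a=0.$$
Put $t=m^\top\Delta/(1+\kappa)$. There are vectors $y_a\in\mathbb R^K$ with
$$\Sigma y_a=tc_a,\qquad\textstyle\sum_ay_a=0,\qquad\frac1A\sum_ac_a^\top y_a=m^\top\Delta-t.$$
If $\kappa<\infty$, take $y_a=t\Sigma^+c_a$. If $\kappa=\infty$, then $t=0$. In that case let $P$ be the orthogonal projection onto $\ker\Sigma$, and take $y_a=(m^\top\Delta)Pc_a\big/\big(\frac1A\sum_{a'}\|Pc_{a'}\|_2^2\big)$.

Set $B_a=\Delta-y_a+\alpha_ae_0$, where $\alpha_a=t-(m+c_a)^\top(\Delta-y_a)$. The $\alpha_a$ average to zero, so the $B_a$ average to $\Delta$. Also $(m+c_a)^\top B_a=t$, which gives
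$$\Lambda_aB_a=\Sigma\Delta-tc_a+t(m+c_a)=\mathcal I_c\Delta.$$
A rule in $\Pi_K$ depends on $s$ only through $c(s)$, so conditioning on $c$ proves the first identity in (1). The second follows from $\sum_aB_a^\top\Lambda_aB_a=A\Delta^\top\mathcal I_c\Delta$. ∎

## B Proof of Theorem 1

### B.1 Preliminary

The unit sphere of a $p$-dimensional normed space has a $\frac12$-net with at most $5^p$ points. The maximum of a seminorm on the sphere is at most twice its maximum on the net. There are at most $(2d)^{2k}$ sets $K$ with $|K|\le2k$.

Write $\epsilon=\sqrt{AL/n}$ and $\delta'=25(50d)^{2k}e^{-L}$. The choice of $L$ ensures $9\delta'\le\delta/H$. For $V:\mathcal S\to[0,H]$, let
$$\theta_V(u)=M(u)\textstyle\sum_{s'}\mu(s')V(s'),\qquad\theta_V=\mathbb E\,\theta_V(u).$$
Then $\theta_V(u)/H\in\Theta_{J^*}$ and $TV=\phi^\top\theta_V$.

**Lemma 2 (Confidence set).** Fix $V$. With probability at least $1-2\delta'$, we have $\theta_V\in\mathcal C(V)$, and each $\theta\in\mathcal C(V)$ has a set $K\supseteq J^*$ with $|K|\le2k$ such that $|v^\top(\theta-\theta_V)|\le4HN_K(v_K)$ for all $v$.

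**Lemma 3 (Good weights exist).** With probability at least $1-7\delta'$, we have $N_K(v)\le44\epsilon\|v\|_K$ for all $|K|\le2k$ and $v\in\mathbb R^K$.

### B.2 Proof of the Theorem

Every $\theta\in\mathcal C_h$ satisfies $0\le\phi^\top\theta\le\max\widehat V_{h+1}$. Any two values of $\widehat Q_h$ therefore differ by at most $1+\max\widehat V_{h+1}$. By induction, $0\le\widehat V_h\le H-h+1$.

The function $\widehat V_{h+1}$ is independent of $\mathcal D_h$. So with probability at least $1-\delta$, both lemmas hold for every $h<H$ with $V=\widehat V_{h+1}$. Put $\theta_h=\theta_{\widehat V_{h+1}}$ and $\iota_h=r_h+(\phi-\phi_\circ)^\top\theta_h-\widehat Q_h$. Then $\iota_H=0$, and for $h<H$,
$$0\le\iota_h(s,a)\le176H\epsilon\max_{K\supseteq J^*,\,|K|\le2k}\|\phi(s,a)-\phi_\circ\|_K. \tag{4}$$
Since $\widehat Q_h(s,a)\le\widehat V_h(s)+b_h$,
$$r_h(s,a)\le\widehat V_h(s)-(T\widehat V_{h+1})(s,a)+\iota_h(s,a)+\big(b_h+\phi_\circ^\top\theta_h\big),$$
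with equality at $a=\widehat\pi_h(s)$. Take expectations under $\pi$ and under $\widehat\pi$, sum over $h$, and subtract. The value terms telescope and the bracketed constants cancel, leaving
$$V_1^\pi(\tilde s)-V_1^{\widehat\pi}(\tilde s)\le\sum_h\mathbb E_\pi\iota_h-\sum_h\mathbb E_{\widehat\pi}\iota_h.$$
Now apply (4). ∎

### B.3 Proof of Lemma 2

Condition on the states. Fix $K\supseteq J^*$ and $v\in\mathcal N_K$, and write $\gamma=\gamma^{K,v}$. The terms $\gamma_{i,a_i}V(s_i')$ are independent. All the $u_i$ have the same law, so the average of these terms has mean
$$\mathbb E_u\Big[\frac1n\sum_i\gamma_{i,\pi_u(s_i)}\,\phi(s_i,\pi_u(s_i))^\top\theta_V(u)\Big]. \tag{5}$$
For each $u$ we have $\pi_u\in\Pi_K$ and $\theta_V(u)/H\in\Theta_K$. Thus (5) differs from $v^\top\theta_V$ by at most $H$ times the imbalance in (2).

By Hoeffding's inequality, the average differs from (5) by at most $H$ times the sampling error in (2), except with probability $2e^{-L}$. The two errors add up to $HN_K(v)=H$. A union bound shows that $\theta_V$ satisfies (3) with $J=J^*$.

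If $\theta$ satisfies (3) with a set $J$, take $K=J\cup J^*$. Then $|v^\top(\theta-\theta_V)|\le2H$ on $\mathcal N_K$, and hence it is at most $4H$ on the unit sphere of $N_K$. Since $\theta-\theta_V\in\mathbb R^K$, the claim follows. ∎

### B.4 Proof of Lemma 3

We truncate the weights of Lemma 1, show that they balance the sample, and then pass to all directions by nets.

**Step 1: truncation.** Fix $K$ and $v\in\mathbb R^K$ with $\|v\|_K=1$. Take $\gamma$ from Lemma 1 with $\Delta=\mathcal I_K^+v$. The envelope $G(s)=\max_a|\gamma(s,a)|$ satisfies $\mathbb EG^2\le A$.

Obtain $\tilde\gamma$ and $\tilde G$ by setting both functions to zero wherever $G>\sqrt{An/L}$. For $\theta\in\Theta_K$, put $F_\pi(s)=\tilde\gamma(s,\pi(s))\phi(s,\pi(s))^\top\theta$. Then $|F_\pi|\le\tilde G$, and (1) gives
$$|\mathbb EF_\pi-v^\top\theta|\le\mathbb E\big[G\,\mathbb 1\{G>\sqrt{An/L}\}\big]\le\epsilon.$$

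Draw $n$ further independent states $s_{n+1},\dots,s_{2n}$. The variables $L\tilde G(s_i)^2/(An)$ lie in $[0,1]$ and their means sum to at most $2L$. A Chernoff bound shows that
$$\sum_{i\le2n}\tilde G(s_i)^2\le5An \tag{6}$$
except with probability $e^{2(e-1)L-5L}\le e^{-L}$.

**Step 2: counting rules.** A small change in $\varepsilon$ removes all ties from a greedy rule without changing the rule. On $2n$ states, a rule is thus determined by a cell of an arrangement of at most $nA(A-1)$ hyperplanes in dimension at most $2k+A$. Hence $\Pi_K$ has at most $(nA^2)^{2k+A}\le e^L$ restrictions to these states.

**Step 3: symmetrization.** Fix $\theta$. For any fixed $\pi$, Chebyshev's inequality puts the mean of $F_\pi$ on the second sample within $\epsilon$ of $\mathbb EF_\pi$ with probability at least $1-1/L\ge\frac12$. Therefore
$$\mathbb P\Big(\max_\pi\Big|\frac1n\sum_{i\le n}F_\pi(s_i)-\mathbb EF_\pi\Big|>8\epsilon\Big)\le2\,\mathbb P\Big(\max_\pi\Big|\sum_{i\le n}\sigma_i\big(F_\pi(s_i)-F_\pi(s_{n+i})\big)\Big|>7n\epsilon\Big),$$
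where the $\sigma_i$ are independent uniform signs. Under (6), the squared differences sum to at most $10An$. Hoeffding's inequality and Step 2 bound the right side by $2(e^{-L}+2e^Le^{-49L/20})\le6e^{-L}$.

**Step 4: nets.** Apply Step 3 on a $\frac12$-net of the boundary of $\Theta_K$, in the norm whose unit ball is $\Theta_K$. The weights $\tilde\gamma(s_i,a)$ then have imbalance at most $2(8\epsilon+\epsilon)=18\epsilon$. By (6), their sampling error is at most $\sqrt{10}\,\epsilon$. So $N_K(v)\le22\epsilon$, except with probability $7\cdot5^{2k+1}e^{-L}$.

Finally, take a union bound over $K$ and over a $\frac12$-net of the unit sphere of $\|\cdot\|_K$ in the range of $\mathcal I_K$. Outside that range there is nothing to prove. ∎

### B.5 Proof of Remark 2

Replacing each exceptional $\pi_u$ by a greedy rule changes (5) by at most $2\eta H(\frac1n\sum_i\max_a\gamma_{i,a}^2)^{1/2}$. The enlarged sampling error absorbs this, so Lemma 2 still holds. In Step 4 the sampling error grows by at most $2\eta\sqrt{5A}\le22\eta\sqrt A$. ∎

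## C Proofs for Section 4

### C.1 Proof of Theorem 2

**Step 1: greedy rules span all choice patterns.** Let $c$ range over the contrasts of positive probability for $K=J$. We claim that the arrays $(\mathbb 1\{\pi(c)=a\})_{c,a}$, for $\pi\in\Pi_J$, span all arrays whose row sums do not depend on $c$.

Suppose $\sum_cf(c,\pi(c))=0$ for all $\pi\in\Pi_J$. It suffices to show that $f(c,a)$ does not depend on $a$, since such an $f$ is orthogonal to every array with equal row sums.

Choose $w$ so that the vectors $q_c=(c_a^\top w)_a$ are distinct. Each sums to zero, so they are also distinct modulo constants. Fix $a\ne a'$ and $t\in\mathbb R$. Set $\varepsilon_a=0$, choose $\varepsilon_j$ generically for $j\ne a,a'$, and compare the rules with $\varepsilon_{a'}$ just below and just above $t$. This gives
$$\sum_{c:\ q_c(a)-q_c(a')=t}\big(f(c,a)-f(c,a')\big)\prod_{j\ne a,a'}\mathbb 1\{\varepsilon_j<q_c(a)-q_c(j)\}=0.$$
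If $A=2$, the sum has at most one term. Otherwise the orthants in the sum have distinct corners. If some coefficient were nonzero, evaluating just below a maximal corner among those with nonzero coefficients would give a contradiction. Hence $f(c,a)=f(c,a')$.

**Step 2: two nearby models.** Fix $\Delta\in\mathbb R^J$, and take $B_{c,a}$ and $\gamma$ from Lemma 1. Applying Step 1 to each coordinate gives rules $\pi_1,\dots,\pi_p\in\Pi_J$ and vectors $\zeta_1,\dots,\zeta_p\in\mathbb R^J$ with
$$\sum_i\zeta_i\mathbb 1\{\pi_i(c)=a\}=B_{c,a}/A,\qquad\text{and hence}\qquad\sum_i\zeta_i=\Delta.$$
Fix a state $g'\ne g$. Define two models, indexed by $\pm$, whose transitions all lead to $g$ or $g'$.

- With probability $\frac12$, the confounder selects a uniformly random constant rule, and $T_u(g\mid s,a)=\frac12$.
- With probability $\frac1{2p}$ for each $i$, it selects $\pi_i$, and $T_u(g\mid s,a)=\frac12\pm2pt\,\phi(s,a)^\top\zeta_i$.

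There is a $t_0>0$ such that both models lie in $\mathcal M_J$ for $0<t\le t_0$. Their deployment kernels and data laws are
$$T^\pm(g\mid s,a)=\tfrac12\pm t\,\phi(s,a)^\top\Delta,\qquad P^\pm(a,g\mid s)=\tfrac12P(a\mid s)\pm t\,\gamma(s,a)/A.$$
Each of the $2A$ outcomes $(a,s')$ has conditional probability at least $1/(4A)$. By (1), a single sample satisfies
$$\mathrm{KL}(P^+\|P^-)\le\chi^2(P^+\|P^-)\le32t^2\Delta^\top\mathcal I_J\Delta. \tag{7}$$

**Step 3: part (a).** Let $v=\phi(\tilde s,a)-\phi(\tilde s,a')$ attain $D$. The suboptimalities of any policy in the two models sum to at least $t\,v^\top\Delta$.

If $D<\infty$, choose $\Delta$ with $\Delta^\top\mathcal I_J\Delta\le1$ and $v^\top\Delta=D$, and put $t=1/(8\sqrt n)$. By (7) and Pinsker's inequality, the two datasets are within total variation $\frac12$. One of the risks is therefore at least $tD/4$.

If $D=\infty$, choose $\Delta\in\ker\mathcal I_J$ with $v^\top\Delta>0$ and put $t=t_0$. The data laws then coincide.

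**Step 4: part (b).** If $\ker\mathcal I_J\subseteq\mathbb Re_0$, every $\|\phi(s,a)-e_0\|_J$ is finite. Apply Theorem 1 with features $\phi_J$ and $\delta=1/n$.

Conversely, take $\Delta\in\ker\mathcal I_J\setminus\mathbb Re_0$ and $t=t_0$. The function $F=\phi^\top\Delta$ is not constant. If it depends on the action at some state, Step 3 applies with all rewards after step 2 set to zero.

Otherwise $F$ depends only on the state, and $F(s_1)\ne F(s_2)$ for some $s_1,s_2$. Take $g\notin\{s_1,s_2\}$. Choose $\tilde s$ and $\vartheta\in\mathbb R^J$ so that $\phi^\top\vartheta\in[0,1]$ everywhere and $\phi(\tilde s,a)^\top\vartheta$ depends on $a$. Average each $T_u^\pm$ with the kernel that moves to $s_1$ with probability $\phi^\top\vartheta$ and to $s_2$ otherwise. The data laws still coincide.

Let $r_3=\mathbb 1\{s=g\}$ and let all other rewards vanish. The value of action $a$ at $\tilde s$ is
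$$\text{const}^\pm\pm\tfrac t4\big(F(s_1)-F(s_2)\big)\,\phi(\tilde s,a)^\top\vartheta.$$
The two models rank the actions oppositely, so no learner is consistent in both.

**Step 5: part (c).** By (1), the logged data satisfy $\mathbb E[\gamma(s,a)V(s')]=\Delta^\top\mathcal I_J\theta_V$ for every $\Delta$ and $V$. If $\mathcal I_J$ is nonsingular, this determines $T$. Otherwise Step 2, with a nonzero $\Delta\in\ker\mathcal I_J$, gives equal data laws and different kernels. ∎

### C.2 Realizing Threshold Mixtures

In $\mathcal F_{k,R}$, write $y=1$ if the next state is $g$ and $y=-1$ otherwise. A *threshold function* is the sign of an affine function of $z$ that does not vanish on the cube.

**Lemma 4.** Let $q=\sum_i\alpha_i\sigma_i$, where the $\sigma_i$ are threshold functions and $\|\alpha\|_1\le\frac12$. Let $R|\tau|\le\frac12$. There is a model in $\mathcal F_{k,R}$ in which, given $(z,b)$, the action is uniform and $y$ is independent of it with mean $q(z)+\tau b$. In this model $T(g\mid\tilde s,a)=(1+R\tau a)/2$.

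*Proof.* Let $u=(i,\zeta)$, where $i$ has probability $|\alpha_i|/\|\alpha\|_1$ and $\zeta$ is an independent uniform sign. If $\alpha=0$, use any one threshold function. The rule $a=\zeta\sigma_i(z)$ is greedy because $az$ and $a$ are features. Set
$$\mathbb E[y\mid s,a,u]=\zeta\|\alpha\|_1\operatorname{sgn}(\alpha_i)\,x_{m+1}(s,a)+R\tau\,x_{m+2}(s,a)\in[-1,1].$$
Given $(z,b)$, the action is uniform and independent of $i$, and $\zeta a=\sigma_i(z)$. Averaging over $i$ gives the claim. ∎

If $w^\top z$ takes the values $t_0<\dots<t_p$, then any function $\psi$ satisfies
$$\psi(w^\top z)=\frac{\psi(t_0)+\psi(t_p)}2+\sum_{i=1}^p\frac{\psi(t_i)-\psi(t_{i-1})}2\operatorname{sgn}\Big(w^\top z-\frac{t_i+t_{i-1}}2\Big). \tag{8}$$
The coefficients have $\ell_1$ norm at most $\|\psi\|_\infty$ plus half the total variation of $\psi$.

### C.3 Proof of Theorem 3

We correlate both $b$ and $y$ with a hidden function of $z$ that the sample is too small to reveal.

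**Step 1: construction.** Let $l=\log n$. The hypotheses give $m\ge500l$ and $n>4000$. Put
$$W=\lceil n/m\rceil,\quad\omega=8\sqrt{l/m}\le\frac\pi8,\quad p_0=\frac1{10\sqrt l},\quad q_0=\frac1{70l\sqrt W},\quad\tau=\frac{p_0q_0}4.$$
Draw $\mathbf w=(w_1,\dots,w_W)$ independently and uniformly from $\{\pm1\}^m$. With $\psi(t)=\cos(\omega\min\{|t|,4\sqrt{ml}\})$, define
$$G(z)=\frac1{\sqrt W}\sum_j\cos(\omega w_j^\top z),\qquad G^\circ(z)=\frac1{\sqrt W}\sum_j\psi(w_j^\top z).$$
Let $q=q_0G^\circ$, and let $p$ be $p_0G^\circ$ clipped to $[-\frac12,\frac12]$. Under $\rho$, let $z$ be uniform and $\mathbb E[b\mid z]=p(z)$.

The function $\psi$ has total variation at most $64l$. By (8), $q$ is a combination of threshold functions with $\|\alpha\|_1\le(1+32l)/(70l)\le\frac12$. Also $R\tau\le\frac12$, since $W\ge R^2$. Lemma 4 gives two instances, with
$$\mathbb E_+[y\mid z,b]=\tau b,\qquad\mathbb E_-[y\mid z,b]=q(z)-\tau b.$$
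They have opposite optimal actions at $\tilde s$, with gap $R\tau$. Logged actions are independent uniform signs, so we discard them.

Let $P_\pm$ be the data laws averaged over $\mathbf w$. Let $Q$ be the i.i.d. law with $z$ uniform and $Q(b,y\mid z)=(1+\tau by)/4$. The laws $P_+$ and $Q$ generate $y$ from the states in the same way, while $P_+$ and $P_-$ have the same law of states. Hence $\mathrm{TV}(P_+,Q)\le\mathrm{TV}(P_-,Q)$, and it suffices to study $P_-$.

**Step 2: reduction to prediction.** Under the minus instance,
$$4\big(P(b,y\mid z,\mathbf w)-Q(b,y\mid z)\big)=bp+y(q-\tau p)+by(pq-2\tau).$$
At sample $i$, let a bar denote the posterior mean over $\mathbf w$ given the earlier samples, evaluated at $z=z_i$. This $z_i$ is independent of $\mathbf w$ and of the earlier samples. The chain rule and $\mathrm{KL}\le\chi^2$ give
$$\mathrm{KL}(P_-\|Q)\le2\sum_{i=1}^n\mathbb E\big[\bar p^2+(\bar q-\tau\bar p)^2+(\overline{pq}-2\tau)^2\big]. \tag{9}$$

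**Step 3: each direction remains hidden.** Fix $i$ and $j$. Draw $\mathbf w'$ from the posterior, conditionally independently of $\mathbf w$. Let $P$ be the joint law of $\mathbf w$, the earlier samples and $\mathbf w'$.

Define $P^{(j)}$ by generating the samples with the $j$th term deleted from $G^\circ$, and then drawing $\mathbf w'$ by the same kernel as before. Under $P^{(j)}$, the vector $w_j$ is independent of everything else.

The deletion changes $p$ by at most $p_0/\sqrt W$ and $q$ by at most $q_0/\sqrt W$. The conditional means of $b$ and $y$ remain in $[-\frac12,\frac12]$. Therefore
$$\mathbb E_{P^{(j)}}\Big(\frac{dP}{dP^{(j)}}\Big)^2\le\Big(1+\frac{4p_0^2}{3W}\Big)^n\Big(1+\frac{4q_0^2}{3W}\Big)^n\le e^{m/16}.$$

Let $\xi$ be one of $w_j$, $2w_j$ or $w_j\pm w_{j'}$ with $j'\ne j$, and let $\xi'$ be the same expression in $\mathbf w'$. Fix a sign in $\xi\pm\xi'$. Under $P^{(j)}$, given everything except $w_j$, the coordinates of this vector are independent, and each is nonzero with probability at least $\frac12$.

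The probability of at most $m/4$ nonzero coordinates is thus at most $e^{-m/8}$ under $P^{(j)}$. By Cauchy–Schwarz, it is at most $e^{-m/32}$ under $P$.

The coordinates are integers of absolute value at most 4, and $0\le\cos t\le e^{-t^2/2}$ for $|t|\le\pi/2$. Consequently
$$\mathbb E\Big(\overline{\cos\omega\xi^\top z}\Big)^2=\mathbb E\big[\cos(\omega\xi^\top z)\cos(\omega\xi'^\top z)\big]=\frac12\sum_\pm\mathbb E\prod_{r=1}^m\cos\big(\omega(\xi\pm\xi')_r\big)\le e^{-m/32}+e^{-\omega^2m/8}\le2n^{-8}.$$
Both $G$ and $G^2-\frac12$ are linear combinations of such cosines, with coefficients of $\ell_1$ norm at most $W\le n$. So $\bar G$ and $\overline{G^2}-\frac12$ have $L^2$ norms at most $2n^{-3}$.

**Step 4: removing the clipping.** Given $z$, the terms of $G$ are independent, and $|\mathbb EG|=\sqrt W\cos^m\omega\le1$. By Hoeffding's inequality, except with probability $2(W+1)n^{-8}\le4n^{-7}$, we have $|G|\le5\sqrt l$ and $|w_j^\top z|\le4\sqrt{ml}$ for all $j$. On this event,
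$$p=p_0G,\qquad q=q_0G,\qquad pq-2\tau=p_0q_0\big(G^2-\tfrac12\big).$$
Elsewhere each identity fails by at most $\sqrt n$, which contributes at most $2n^{-3}$ in $L^2$.

Now (9) gives $\mathrm{KL}(P_-\|Q)\le192n^{-5}$, so $\mathrm{TV}(P_+,P_-)\le\frac12$. The risk averaged over $\mathbf w$ and the two signs is at least $R\tau/4$. Since $\tau=1/(2800\,l^{3/2}\sqrt W)$ and $W\le4n/k$, the theorem follows. ∎

### C.4 Proof of Theorem 4

The first claim is Theorem 1 with $\delta=1/(120k)$.

For the second, let $\nu=1/(m+1)$ and convert each LPN sample $(z,\ell)$ into a transition. Obtain $b$ by flipping $\ell$ with probability $1/4$. Draw $a$ uniformly, and draw $y\in\{\pm1\}$ with mean $\nu(\ell-\frac9{20}b)$.

If $\ell$ is uniform, then $\mathbb E[\ell\mid z,b]=b/2$, so
$$\mathbb E[y\mid z,b]=\tfrac\nu{20}b.$$
If $\ell$ is a noisy parity $\chi(z)$, Bayes' rule gives $\mathbb E[\ell\mid z,b]=\frac25(\chi(z)+b)$, so
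$$\mathbb E[y\mid z,b]=\tfrac{2\nu}5\chi(z)-\tfrac\nu{20}b.$$

A parity is a function of a sum of coordinates, so (8) represents it with $\|\alpha\|_1\le m+1$. In both cases $|\mathbb E[b\mid z]|\le\frac14$. By Lemma 4, both data laws come from instances of $\mathcal F_{k,1}$.

The optimal action at $\tilde s$ is $+1$ in the first case and $-1$ in the second, with gap $\nu/20$. A learner with risk at most $1/(60k)$ plays the optimal action with probability at least $2/3$, and that action identifies the case. ∎

### C.5 Proof of Proposition 1

Let $\mathcal S=\mathbb F_2^{d-2}$ with $\rho$ uniform. Draw $\alpha_{j,a}\in\mathbb F_2^{d-2}$ independently and uniformly, for $j\in[d]$ and $a\in\{1,2\}$.

Some nonempty set of at most $4k$ of these vectors sums to zero with probability at most $(2d+1)^{4k}2^{2-d}\le\frac18$. The $d$ sums $\alpha_{j,1}+\alpha_{j,2}$ fail to span with probability at most $\frac14$. Fix a choice for which neither event occurs, and put
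$$\beta_{j,a}(s)=\langle\alpha_{j,a},s\rangle\in\{0,1\},\qquad x_j(s,a)=\frac{2\beta_{j,a}(s)+a}4.$$
The variables $x_j(s,1)$ are nonconstant and pairwise independent, so the features are linearly independent.

**Part 1.** For $|K|\le2k$, the bits $\beta_{j,a}$ with $j\in K$ are independent and uniform. Given the contrast, the coordinates of $\bar\phi$ remain independent. Coordinate $j$ has conditional variance $1/16$ if $\beta_{j,1}=\beta_{j,2}$ and zero otherwise. The relevant block of $\mathbb E\,\Sigma_c$ is therefore $I/32$.

**Part 2.** The full contrast reveals every $\langle\alpha_{j,1}+\alpha_{j,2},s\rangle$ and so determines $s$. Hence $\Sigma_c=0$. The difference $x_j(s,2)-x_j(s,1)$ is never zero, so $\kappa_c=\infty$ and $\mathcal I_{[d]}=0$. Theorem 2(a) applies with $D=\infty$.

**Part 3.** Take $J=\{1\}$ and allow all deterministic rules. Repeat Appendix A and Appendix C.1 with each state as its own class. The spanning claim is immediate. Again $\Sigma_c=0$ and $\kappa_c=\infty$ for every class, so Step 2 with $\Delta=e_1$ gives equal data laws and opposite optimal actions. ∎
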